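# Contractive Lipschitz Embeddings with a Logarithmic Number of Reference Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lipschitz embedding represents an object by its distances to a list of reference sets drawn from the database. After normalization it is contractive for every query object, so it can filter similarity queries without false dismissals. The standard construction for $N$ objects has distortion $O(\log N)$ but uses $\Theta(\log^2 N)$ reference sets. We show that, in every metric space, $O(\log N)$ reference sets (repetitions allowed) give distortion $O(\log N)$ for all Minkowski metrics at once. This number of sets is optimal in the worst case. The result follows from a general theorem that turns random zero sets into a short list of reference sets. The theorem also attains the measured descent bound of Krauthgamer, Lee, Mendel and Naor in dimension $O(\log N)$, as they asked. For $K_h$-minor-free metrics, and for metrics with doubling constant $h$, it gives distortion $O(\alpha)$ in $L_\infty$ with $O(h^{1/\alpha}\log N)$ sets, for every $\alpha\ge1$. The results concern dimension and distortion. The constants are large, and the construction uses all pairwise distances.

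## 1 Introduction

Let $S$ be a database of $N\ge2$ objects from a metric space $(U,d)$. A similarity query asks for the objects of $S$ that are close to a query object $q\in U$. A common way to answer it is to map the objects to vectors and discard those whose vectors are far from that of $q$. No correct answer is lost if the mapping is *contractive*, meaning that it never increases a distance. Hjaltason and Samet [14] examined which embedding methods have this property. They found that FastMap lacks it in general metric spaces, whereas Lipschitz embeddings have it once they are normalized.

### 1.1 Lipschitz Embeddings

A *Lipschitz embedding*, also called a Fréchet embedding, is specified by a list $A_1,\dots,A_k$ of nonempty *reference sets* $A_j\subseteq S$, possibly with repetitions. It maps $o\in U$ to $F(o)=(d(o,A_1),\dots,d(o,A_k))$, where $d(o,A)=\min_{z\in A}d(o,z)$. As in [14], we compare vectors by the normalized Minkowski metric

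$$d'(F(q),F(o))=\Big(\frac1k\sum_{j=1}^k|d(q,A_j)-d(o,A_j)|^p\Big)^{1/p},\tag{1}$$

with the maximum used for $p=\infty$. The triangle inequality makes $F$ contractive on all of $U$. We say that the *distortion* is at most $D$ if $d'(F(q),F(o))\ge d(q,o)/D$ for all $q\in U$ and $o\in S$.

Linial, London and Rabinovich [18], building on Bourgain [4], obtained distortion $O(\log N)$ on $S$ with $O(\log^2N)$ random reference sets. This dimension is one of the two obstacles to using their embedding that are identified in [14, Section 4.2]. The other is the cost of mapping a query. SparseMap [15] reduces the dimension by keeping a greedily chosen sublist, with no guarantee on the distortion. We ask how short the list can be if the guarantee is kept.

### 1.2 Results

We prove the following bounds, in which all implied constants are absolute. The classes of spaces are defined in Section 2.2.

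| Data set | Reference sets | Distortion |
|---|---|---|
| arbitrary | $O(\log N)$ | $O(\log N)$ for all $p$ |
| $\alpha$-decomposable | $O(\log N)$ | $O(\alpha^{1-1/p}\log^{1/p}N)$ for all $p$ |
| negative type (including $L_1$ and $L_2$) | $O(\log N)$ | $O(\sqrt{\log N})$ for all $p\ge2$ |
| $K_h$-minor-free, or doubling constant $h$ | $O(h^{1/\alpha}\log N)$, any $\alpha\ge1$ | $O(\alpha)$ for $p=\infty$ |

In each row, one list serves all the stated values of $p$. Some data sets need $\log_2N$ reference sets for any finite distortion (Section 6.3).

### 1.3 Related Work

Abraham, Bartal and Neiman [1] achieved dimension and distortion $O(\log N)$ in every $L_p$. Their coordinates are sums over many scales, not distances to sets.

The closest work to ours is *measured descent* [16]. It gives Lipschitz embeddings with the distortion in the second row, using $O(\log^2N)$ coordinates. Remark 2.2 of [16] asks for $O(\log N)$ coordinates, and notes that a random linear projection supplies them when $p=2$. The second row does this for the padded embedding theorem [16, Theorem 1.4] for every $p$, and the coordinates remain distances to sets. The distortion in the third row is due to Chang, Naor and Ren [6]. Our contribution there is the number of sets.

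For $K_h$-minor-free metrics in $L_\infty$, Filtser [12] obtained distortion $O(h)$ in dimension $O(h^2\log h\log N)$. Conroy and Filtser [7] obtained constant distortion in dimension $O(h^4\log N)$. Elkin and Shabat [9] obtained distortion $O(\alpha)$ in dimension $O(h^{1/\alpha}\log\alpha\log^2N)$, and a similar bound for doubling metrics. The last row removes a factor $\log\alpha\log N$ from their minor-free bound, although they allow arbitrary coordinates. In particular, distortion $O(\log h)$ is possible in dimension $O(\log N)$, with no dependence of the dimension on $h$.

### 1.4 Outline

Section 2 defines the separation property that we seek and the random sets from which we start. Section 3 divides the distance scales around each object into $O(\log N)$ stages. Section 4 decides how many coordinates each object devotes to each stage. Section 5 constructs the reference sets and proves the main theorem. Section 6 treats query objects and derives the table. Section 7 contains concluding remarks.

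## 2 Properties of Reference Sets

We first say what it means for a set to distinguish two objects (Section 2.1). We then recall the known results that we use (Section 2.2).

### 2.1 Basic Properties

Logarithms are to base 2. The closed ball in $S$ with center $x$ and radius $r$ is $B(x,r)$, and $d(x,\emptyset)=\infty$. A *scale* is an integer power of 2.

A nonempty set $A$ *splits* $x$ and $y$ *at level* $\lambda$ if the larger of $d(x,A)$ and $d(y,A)$ is at least $\lambda$ and at least ten times the smaller. This holds, for example, if $A$ contains $y$ and misses $B(x,\lambda)$.

A pair may be distinguished by a few sets at a high level, or by many sets at a lower one. To describe this exchange, call $\omega:[1,\infty)\to[1,\infty)$ a *gauge* if $\omega(1)=1$, $\omega$ is nondecreasing, and $\omega(\ell)/\ell$ is nonincreasing. In particular, $\omega(\ell)\le\ell$. Our goal is that each pair $x,y$ be split, for some $\ell$, by $\ell$ reference sets at a level proportional to $d(x,y)/\omega(\ell)$.

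### 2.2 Random Zero Sets

The *local growth* of $S$ is

$$V_a(x,\Delta)=1+\log\frac{|B(x,a\Delta)|}{|B(x,\Delta/a)|}.$$

By inclusion of balls, for $a\ge1$,

$$V_a(x,\Delta)\le V_{2a}(v,\Delta)\quad\text{whenever } d(x,v)\le\Delta/(2a).\tag{2}$$

Adapting a notion from [3, 6], we say that $S$ has *$(\omega,\beta)$-zero sets with constant $a\ge8$* if for every scale $\Delta$ there is a random set $Z_\Delta\subseteq S$ such that

$$\Pr\Big[y\in Z_\Delta\ \text{ and }\ d(x,Z_\Delta)\ge\frac{\Delta}{a\,\omega(V_a(x,\Delta))}\Big]\ge\beta\quad\text{whenever } d(x,y)\ge\Delta.\tag{3}$$

Here $\omega$ is a gauge and $0<\beta\le1$. We use three sources of such sets.

**(Z1)** Every finite metric space has zero sets with $\omega(\ell)=\ell$, $\beta=1/8$ and $a=8$. Indeed, Theorem 4 of [6] provides a random $Z$ such that, for $d(x,y)\ge\Delta$ and $0<\lambda\le1/8$,

$$\Pr[y\in Z,\ d(x,Z)\ge\lambda\Delta]\ge\frac14\Big(\frac{|B(x,5\Delta/8)|}{|B(x,\Delta/8)|}\Big)^{-8\lambda}.$$

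We take $\lambda=1/(8V_8(x,\Delta))$.

**(Z2)** A metric $d$ has *negative type* if $\sqrt d$ is Euclidean. By Theorem 1 of [6], such spaces satisfy (3) with $\omega(\ell)=\sqrt\ell$ and absolute constants $\beta$ and $a$.

**(Z3)** Let $\alpha\ge1$. Suppose that for each scale $\Delta$ there is a random partition of $S$ into clusters of diameter at most $\Delta$, such that each ball $B(x,\Delta/\alpha)$ lies in one cluster with probability at least $\gamma$. Then $S$ has zero sets with $\omega(\ell)=\min\{\ell,\alpha\}$, $\beta=\gamma/16$ and $a=8$.

To see this, take the partition at scale $\Delta/2$ and keep each cluster independently with probability $1/2$. With probability at least $\gamma/4$, the union of the kept clusters contains $y$ and misses $B(x,\Delta/(2\alpha))$. Now choose between this set and that of (Z1) by a fair coin.

When $\gamma=1/2$, the space is called *$\alpha$-decomposable*. There is an absolute constant $C_0\ge1$ such that, for every $\alpha\ge C_0$, the partitions exist with $\gamma=h^{-C_0/\alpha}$ in each of the following cases ($h\ge2$):

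- $S$ is a subset of the shortest path metric of a weighted graph with no $K_h$ minor [7, Theorem 2];
- $S$ has *doubling constant* $h$, meaning that each ball can be covered by $h$ balls of half the radius [1, 11].

Throughout Sections 3–5 we assume (3). Implied constants there depend only on $a$.

## 3 Stages

The number of distance scales in $S$ can greatly exceed $\log N$, so we replace scales by stages that depend on the object (Section 3.1). We attach a random function to each stage (Sections 3.2 and 3.3). We then assign each pair to the first stage whose function distinguishes it (Section 3.4).

### 3.1 Radii and Depths

Put $m=\lceil\log N\rceil$. As in [4, 16], we index radii by the number of objects they enclose. For $0\le j\le m$, let $R_j(x)$ be the least $r$ with $|B(x,r)|\ge N2^{-j}$. Each $R_j$ is 1-Lipschitz, and $R_j(x)$ is nonincreasing in $j$. Moreover, $R_0(x)=\max_z d(x,z)$, $R_m=0$, and $R_j>0$ for $j<m$.

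Two sets suffice for all pairs whose $j$th radii are very different. The greedy selection below is the usual one for density nets [5].

**Lemma 1** *For each $j<m$ there are sets $P_j$ and $P_j^*$ such that, whenever $R_j(y)\le R_j(x)/100$, one of them splits $x$ and $y$ at level $R_j(x)/3$.*

**Proof** We omit the index $j$. Scan the objects in nondecreasing order of $R$, and add $z$ to $P$ if its distance from every object already in $P$ exceeds $2R(z)$. For each $z\in P$ choose $z^*$ with $d(z,z^*)=R(z)$, and let $P^*$ consist of these objects. Every $y$ is within $2R(y)$ of some $z\in P$ with $R(z)\le R(y)$. Hence $d(y,P)$ and $d(y,P^*)$ are at most $3R(y)$.

Distinct $u,z\in P$ satisfy $d(u,z)>2\max\{R(u),R(z)\}$. It follows that $d(u,P^*)\ge R(u)$ for all $u\in P$. Taking $u\in P$ nearest to $x$, we get

$$R(x)\le R(u)+d(x,P)\le2d(x,P)+d(x,P^*).$$

One of the two sets is therefore at distance at least $R(x)/3$ from $x$. Its distance from $y$ is at most $3R(x)/100$. ■

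Let $\Lambda=2^{16}$. The *depth* of $x$ at *stage* $i$, for $0\le i<m$, is

$$s_i(x)=\min_{j\le i}\Lambda^{j-i}R_j(x).$$

Each $s_i$ is positive and 1-Lipschitz. We have $s_0=R_0$ and $s_i=\min\{s_{i-1}/\Lambda,\ R_i\}$.

An object may need many coordinates at a stage to make up for a small depth. The next lemma bounds the total of these demands.

**Lemma 2** *There are numbers $D_i(v)\ge2$ with $\sum_{i<m}D_i(v)=O(\log N)$ for every $v\in S$, having the following property. If $\Delta$ is a scale and $\rho=\Delta/(\Lambda s_i(v))$ satisfies $\rho\le\omega(V_{4a}(v,\Delta))$, then $\rho\le\omega(D_i(v))$.*

**Proof** Fix $v$ and write $V=V_{4a}(v,\Delta)$. Define

$$D_i(v)=2+\sum_\Delta\frac{V\rho}{\omega(V)},$$

where the sum runs over the scales with $V>2$ and $\rho\le\omega(V)$.

Suppose $\rho\le\omega(V)$. If $V\le D_i(v)$, the conclusion follows from monotonicity. Otherwise $\Delta$ contributes to the sum, and $\omega(D_i(v))\ge D_i(v)\,\omega(V)/V\ge\rho$.

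For fixed $\Delta$, the value of $\rho$ grows by a factor of at least $\Lambda$ from each stage to the next. Thus a scale with $V>2$ contributes at most $2V\le4(V-1)$ over all stages. Finally, $\sum_\Delta(V-1)\le\lceil\log(16a^2)\rceil\log N$ by telescoping. ■

### 3.2 Zero Sets of a Given Depth

In (3), the scale is fixed and the distance to the set varies with $x$. We need to fix the distance instead. Call a scale $\Delta$ *$\delta$-admissible for $x$* if

$$\Delta\ge16a\,\delta\,\omega(V_{2a}(x,\Delta)).$$

**Lemma 3** *For each $\delta>0$ there is a random set $Y_\delta$ such that $\Pr[y\in Y_\delta,\ d(x,Y_\delta)\ge\delta]\ge\beta/8$ whenever some scale $\Delta\le d(x,y)$ is $\delta$-admissible for $x$.*

**Proof** Let $G_\Delta$ be the set of objects for which $\Delta$ is $\delta$-admissible. It is empty for $\Delta<16a\delta$ and equals $S$ for large $\Delta$. Choose $\theta$ uniformly in $[0,1]$, and let $\Delta(z)$ be the least scale with $d(z,G_\Delta)\le\theta\Delta/(2a)$. Independently for each scale, let $Z'_\Delta$ be $Z_\Delta$ or $S$, with probability $1/2$ each. Put

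$$Y_\delta=\{z:z\in Z'_{\Delta(z)}\}.$$

For one scale, the test defining $\Delta(z)$ has different outcomes within $B(x,\delta)$ with probability at most $4a\delta/\Delta$. These probabilities sum to at most $1/2$ over the scales $\Delta\ge16a\delta$. So, with probability at least $1/2$, the function $\Delta(\cdot)$ has a constant value $\Delta_1$ on $B(x,\delta)$. Fix such a $\theta$.

The hypothesis gives $\Delta_1\le d(x,y)$. Some object of $G_{\Delta_1}$ is within $\Delta_1/(2a)$ of $x$, so (2) gives $\Delta_1/(a\,\omega(V_a(x,\Delta_1)))\ge16\delta$. By (3), with probability at least $\beta/2$ the set $Z'_{\Delta_1}$ contains $y$ and misses $B(x,\delta)$. If $\Delta(y)\ne\Delta_1$, we also require $Z'_{\Delta(y)}=S$, which costs at most a factor of 2. Then $Y_\delta$ contains $y$ and misses $B(x,\delta)$. ■

### 3.3 Random Functions

Put $K=100a^2$, and let $\delta_i(z)$ be the scale with $K\delta_i(z)\le s_i(z)<2K\delta_i(z)$. Fix a 2-Lipschitz function $\phi:\mathbf R\to[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $(1/2,4)$. Using independent sets $Y_\delta$ and independent random signs $\varepsilon_\delta$, one for each scale $\delta$, define

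$$\psi_i(z)=\sum_\delta\varepsilon_\delta\,\phi\Big(\frac{s_i(z)}{K\delta}\Big)\min\Big\{1,\frac{d(z,Y_\delta)}{\delta}\Big\}.$$

Randomly weighted sums over scales also underlie [1]. Here we add an amplified version of the preceding stage:

$$g_0=\psi_0,\qquad g_i=\psi_i+64\sum_{l=1}^{320}g_{i-1}^{(l)}.$$

The $g_{i-1}^{(l)}$ are independent copies of $g_{i-1}$, independent of $\psi_i$. Write

$$\pi_i(x,z;\lambda)=\Pr[\,|g_i(x)-g_i(z)|\ge\lambda\,],$$

and set $L=100K$, $\kappa=1/(256L)$ and $b=\lceil16/\beta\rceil$.

**Lemma 4** *The following hold for $0\le i<m$.*

*(a) If $d(x,z)\le2\kappa s_i(x)$, then $|g_j(x)-g_j(z)|\le1/64$ for all $j\le i$ and all outcomes.*

*(b) If $i\ge1$ and $\pi_i(x,z;64\lambda)\le1/4$, then $\pi_{i-1}(x,z;\lambda)\le\pi_i(x,z;64\lambda)/80$.*

*(c) If some scale $\Delta\le d(x,y)$ is $\delta_i(x)$-admissible for $x$, then $\pi_i(x,y;1)\ge1/b$.*

**Proof** (a) We first show that $|\psi_i(x)-\psi_i(z)|\le L\,d(x,z)/s_i(x)$ for all $x,z$. At most three terms of $\psi_i$ are nonzero at any object, so $|\psi_i|\le3$. This settles the case $d(x,z)\ge s_i(x)/2$. Otherwise, at most six terms are nonzero at $x$ or $z$. Each has $\delta\ge s_i(x)/(8K)$ and is $(2/\delta)$-Lipschitz, which gives the bound.

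Since $s_{i-1}\ge\Lambda s_i$ and $64\cdot320\le\Lambda/2$, induction yields $|g_i(x)-g_i(z)|\le2L\,d(x,z)/s_i(x)$. Apply this at stage $j$ and use $s_j(x)\ge s_i(x)$.

(b) Lévy's inequality [17, Proposition 2.3] states that independent symmetric random variables satisfy

$$\Pr\Big[\Big|\sum_lX_l\Big|\ge\lambda\Big]\ge\tfrac12\Pr\big[\max_l|X_l|\ge\lambda\big].$$

The difference $g_i(x)-g_i(z)$ is such a sum, with one term for each scale and one for each copy of $g_{i-1}$. Write $\pi=\pi_i(x,z;64\lambda)$ and $\pi'=\pi_{i-1}(x,z;\lambda)$. Then $2\pi\ge1-(1-\pi')^{320}$, and so $e^{-320\pi'}\ge1-2\pi\ge e^{-4\pi}$.

(c) By Lemma 3, with probability at least $\beta/8$ the term of $\psi_i$ with $\delta=\delta_i(x)$ is $\pm1$ at $x$ and 0 at $y$. Apply Lévy's inequality again. ■

### 3.4 The Critical Stage of a Pair

**Lemma 5** *Let $x\ne y$ and $r=d(x,y)$. Either a set from Lemma 1 splits $x$ and $y$ at level $r/(12a)$, or there is a stage $i$, called the critical stage, with the following properties.*

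*(a) $\pi_i(x,y;1)\ge1/b$, and $\pi_j(x,y;1)<1/b$ for all $j<i$.*

*(b) $s_j(x)$ and $s_j(y)$ are within a factor of 100 of each other for all $j\le i$.*

*(c) If $j\le i$, $u\in\{x,y\}$ and $d(u,v)\le\kappa s_j(u)$, then $s_j(u)\ge c_1r/\omega(D_j(v))$, where $c_1=\min\{1/(400a),\,1/(4\Lambda)\}$.*

**Proof** Let $j^*$ be the last index with $\max\{R_{j^*}(x),R_{j^*}(y)\}>r/(4a)$. Then $0\le j^*<m$. If $R_j(x)$ and $R_j(y)$ differ by a factor of at least 100 for some $j\le j^*$, Lemma 1 gives the first alternative. Assume that this does not happen. Then (b) holds for all $j\le j^*$, and both radii exceed $r/(400a)$ for these $j$.

Let $\Delta$ be the scale in $(r/2,r]$. The balls of radius $r/(4a)$ around $x$ and $y$ are disjoint, and each contains at least $N2^{-j^*-1}$ objects. Hence $R_{j^*}(x)\le2r\le2a\Delta$. Let $j^*-l$ be the first index $j$ with $R_j(x)\le2a\Delta$. Then

$$|B(x,2a\Delta)|\le N2^{-j^*+l+1},\qquad|B(x,\Delta/(2a))|\ge N2^{-j^*-1},$$

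so $V_{2a}(x,\Delta)\le l+3$. Also, $s_{j^*}(x)\le2a\Delta\Lambda^{-l}$. Therefore

$$16a\,\delta_{j^*}(x)\,\omega(V_{2a}(x,\Delta))\le\frac{32a^2}{K}(l+3)\Lambda^{-l}\Delta\le\Delta.$$

By Lemma 4(c), $\pi_{j^*}(x,y;1)\ge1/b$. Let $i\le j^*$ be the first stage with this property. Then (a) and (b) hold.

For (c), we may assume $s_j(u)<r/(400a)$. Then $s_j(u)\ne R_j(u)$, so $j\ge1$ and $s_{j-1}(u)=\Lambda s_j(u)$. Since $j-1<i$, Lemma 4(c) shows that $\Delta$ is not $\delta_{j-1}(u)$-admissible for $u$. We have $d(u,v)\le\Delta/(4a)$, and $s_j(v)$ is within a factor of 2 of $s_j(u)$. Using (2), we obtain

$$\Delta<\frac{16a\Lambda}{K}\,s_j(u)\,\omega(V_{2a}(u,\Delta))\le\Lambda s_j(v)\,\omega(V_{4a}(v,\Delta)).$$

Lemma 2 now gives $\omega(D_j(v))\ge\Delta/(\Lambda s_j(v))\ge r/(4\Lambda s_j(u))$. ■

## 4 Schedules

We now sample the random functions in a sequence of *rounds*. After explaining the difficulty (Section 4.1), we define when a run of rounds is adequate for an object (Section 4.2). Each object then passes through the stages at its own pace (Section 4.3), and we reconcile the paces of nearby objects (Section 4.4).

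### 4.1 Motivation

A union bound over all pairs calls for $\log N$ samples at every stage. This leads back to $\log^2N$ reference sets.

We save the extra factor in two ways. First, at stage $i$ an object has to be distinguished only from objects that stage $i-1$ left close to it. The logarithms of the sizes of these groups telescope. Second, an object with unlucky samples stays longer in the stage. We bound its total delay over all stages, so the union bound over objects is paid only once.

### 4.2 Good Windows

For $v\in S$ and $0\le i<m$, define the *candidates*, the *near objects* and the *far objects* by

$$\begin{aligned}
Q_i(v)&=\{z:\pi_{i-1}(v,z;2)\le2/b\},\\
\mathcal N_i(v)&=\{z:\pi_i(v,z;1/32)\le1/(40b)\},\\
\mathcal F_i(v)&=\{z\in Q_i(v):\pi_i(v,z;1/2)\ge1/(2b)\}.
\end{aligned}$$

Here $Q_0(v)=S$. We use the same formula for $Q_m(v)$, and put $Q_{m+1}(v)=\{v\}$. Lemma 4(b) gives

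$$\pi_{i-1}(v,z;1/32)\le1/(40b)\quad\text{for } i\ge1 \text{ and } z\in\mathcal N_i(v),\tag{4}$$

and also $v\in Q_{i+2}(v)\subseteq\mathcal N_i(v)\subseteq Q_i(v)$. Define

$$n_i(v)=\Big\lceil10^4\Big(D_i(v)+\log\frac{|Q_i(v)|}{|\mathcal N_i(v)|}\Big)\Big\rceil.$$

The inclusions show that the logarithms sum to at most $2\log N$ over all stages. Together with Lemma 2, this yields

$$\sum_{i<m}n_i(v)=O(\log N).\tag{5}$$

For every round $\tau\ge1$, stage $i$ and index $1\le\nu\le b$, draw an independent *sample*

$$w_{\tau,i,\nu}:S\to\mathbf R/\mathbf Z,\qquad w_{\tau,i,\nu}(z)=\xi\,g_i(z)\bmod1.$$

Each sample uses a fresh copy of $g_i$ and a fresh $\xi$ uniform in $[0,1]$. Write $\|\cdot\|$ for the distance to the nearest integer. For real $u$ we have $\|\xi u\|\le|u|$. If $|u|\ge1/2$, then $\Pr[\|\xi u\|\ge1/4]\ge2/5$, the worst case being $|u|=5/4$.

A *window* $J$ is an interval of rounds. For a given stage $i$, let $H(v,z;\lambda)$ count those of its $b|J|$ samples in $J$ for which $\|w(v)-w(z)\|\ge\lambda$. The window is *good for $(v,i)$* if both of the following hold, and *bad* otherwise:

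1. More than half of the objects $z\in\mathcal N_i(v)$ have $H(v,z;1/32)\le|J|/20$.
2. At most $|\mathcal N_i(v)|/2$ objects $z\in\mathcal F_i(v)$ have $H(v,z;1/4)\le|J|/10$.

**Lemma 6** *A window $J$ with $|J|\ge n_i(v)$ is bad for $(v,i)$ with probability at most $e^{-|J|/240}$.*

**Proof** For a near object, $H(v,z;1/32)$ is binomial with mean at most $|J|/40$. By the Chernoff bound it exceeds $|J|/20$ with probability at most $e^{-|J|/120}$. For a far object, $H(v,z;1/4)$ is binomial with mean at least $|J|/5$, so it is at most $|J|/10$ with probability at most $e^{-|J|/40}$. By Markov's inequality, $J$ is bad with probability at most

$$4\,\frac{|Q_i(v)|}{|\mathcal N_i(v)|}\,e^{-|J|/120}\le e^{-|J|/240}.\quad■$$

A good window permits exceptions. Nevertheless, a window that is good near both ends of a pair always distinguishes the pair.

**Lemma 7** *Let $i$ be the critical stage of $x,y$. Suppose that $d(x,x')\le2\kappa s_i(x)$ and $d(y,y')\le2\kappa s_i(y)$, and that $J$ is good for both $(x',i)$ and $(y',i)$. Then at least $|J|/20$ samples $w$ of stage $i$ in $J$ satisfy $\|w(x)-w(y)\|\ge3/16$.*

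**Proof** By symmetry, assume $|\mathcal N_i(x')|\le|\mathcal N_i(y')|$. Let $z\in\mathcal N_i(y')$. By Lemma 4(a) and Lemma 5(a),

$$\pi_i(x',z;1/2)\ge\pi_i(x,y;1)-\pi_i(y',z;1/32)\ge1/(2b).$$

If $i\ge1$, the same lemmas and (4) give

$$\pi_{i-1}(x',z;2)\le\pi_{i-1}(x,y;1)+\pi_{i-1}(y',z;1/32)\le2/b.$$

Thus $\mathcal N_i(y')\subseteq\mathcal F_i(x')$.

Condition 1 for $y'$ and Condition 2 for $x'$ now provide an object $z$ with $H(y',z;1/32)\le|J|/20$ and $H(x',z;1/4)>|J|/10$. So at least $|J|/20$ samples satisfy $\|w(x')-w(y')\|\ge1/4-1/32$. Replacing $x',y'$ by $x,y$ loses at most $2/64$, by Lemma 4(a). ■

### 4.3 Private Schedules

For each object $v$ we define finishing times $t_i(v)$, starting from $t_{-1}(v)=0$. Given $t_{i-1}(v)$, call a round $\tau$ *$(v,i)$-certified* if

- $\tau\ge t_{i-1}(v)+n_i(v)$, and
- every window that ends at $\tau$ and has length at least $n_i(v)$ is good for $(v,i)$.

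These windows may begin before $t_{i-1}(v)$, since every stage is sampled in every round. Let $t_i(v)$ be the $n_i(v)$th $(v,i)$-certified round.

**Lemma 8** *There is an integer $T=O(\log N)$ such that, with probability at least $1/2$, we have $t_{m-1}(v)\le T$ for all $v\in S$.*

**Proof** We charge delays to disjoint bad intervals, a device familiar from interactive coding [19]. Fix $v$ and $i$, and condition on all samples of the earlier stages. This determines $t=t_{i-1}(v)$ and does not affect the samples of stage $i$. Write $n=n_i(v)$.

Suppose that $t_i(v)>t+M$ for an integer $M\ge4n$. Fewer than $n$ rounds in $[t+n,t+M]$ are certified. So at least $M/2$ of these rounds end a bad window of length at least $n$. Take the last such round and one such window ending there, and repeat to the left of that window. This produces disjoint bad windows of total length at least $M/2$, all ending in $(t,t+M]$.

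Disjoint windows are independent. By Lemma 6, all windows of a fixed family of this kind are bad with probability at most

$$\prod_Je^{-|J|/240}\le e^{-M/960}\prod_Je^{-|J|/480}.$$

A family is specified by giving, for each of $M$ rounds, either no window or the length of the window ending there. Since $n\ge2\cdot10^4$, summing over families gives

$$\Pr[t_i(v)>t+M]\le e^{-M/960}\Big(1+\sum_{l\ge n}e^{-l/480}\Big)^M\le e^{-M/1920}.$$

Put $X_i=\max\{0,\ t_i(v)-t_{i-1}(v)-4n_i(v)\}$. The conditional expectation of $e^{X_i/3840}$ is thus at most an absolute constant $C_2$. Consequently, $\sum_iX_i\le3840\ln(2NC_2^m)$ with probability at least $1-1/(2N)$. A union bound over $v$, together with (5), completes the proof. ■

From now on we fix samples for which the conclusion of Lemma 8 holds. The rest of the construction is deterministic.

### 4.4 The Common Schedule

A reference set is far from $x$ only if it omits all the neighbors of $x$. Nearby objects must therefore be at nearly the same stage. To arrange this, we let each object follow its fastest neighbor. Put $T_{-1}(z)=0$ and

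$$T_i(z)=\min\{t_i(v):d(z,v)\le\kappa s_i(z)\}.$$

An object attaining the minimum is an *$i$-guide* of $z$. Since $2s_i\le s_{i-1}$, we have

$$T_{i-1}(z)\le t_{i-1}(v)\quad\text{whenever } d(z,v)\le2\kappa s_i(z).\tag{6}$$

In particular, if $v$ is an $i$-guide of $z$, then

$$T_i(z)-T_{i-1}(z)\ge t_i(v)-t_{i-1}(v)\ge n_i(v).\tag{7}$$

The *stage of $z$ in round $\tau$* is $I_\tau(z)=i$ if $T_{i-1}(z)<\tau\le T_i(z)$, and $I_\tau(z)=m$ if $\tau>T_{m-1}(z)$. Every object starts at stage 0 and advances by at most one stage per round.

**Lemma 9** *If $I_\tau(x)=i<m$ and $d(x,z)\le\kappa s_i(x)/2$, then $|I_\tau(z)-i|\le1$.*

**Proof** For $j\le i$, the depths $s_j(x)$ and $s_j(z)$ are within a factor of 2 of each other.

Suppose $I_\tau(z)\ge i+2$, and let $v$ be an $(i+1)$-guide of $z$. Then $d(z,v)\le\kappa s_i(z)/\Lambda$, so $d(x,v)\le\kappa s_i(x)$. Hence $T_i(x)\le t_i(v)<t_{i+1}(v)<\tau$, a contradiction.

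For the other direction we may assume $i\ge2$. An $(i-1)$-guide $v$ of $x$ satisfies $d(z,v)\le2\kappa s_{i-1}(x)\le\kappa s_{i-2}(z)$. Hence $T_{i-2}(z)\le t_{i-2}(v)<\tau$, which means $I_\tau(z)\ge i-1$. ■

## 5 Selecting Reference Sets

By Lemma 9, one reference set can serve different stages in different places, provided that those stages are far enough apart. We group the stages by their residues modulo 5 (Section 5.1), and verify that every pair is split (Section 5.2).

### 5.1 Definition

The list begins with the $2m$ sets of Lemma 1. For every round $\tau\le T$ and every residue $\sigma$ modulo 5, we add three kinds of sets.

1. The *stage set* consists of all $z$ with $I_\tau(z)\equiv\sigma$.
2. The *certificate set* consists of all $z$ whose stage $i=I_\tau(z)$ satisfies $i<m$ and $i\equiv\sigma$, and for which $\tau$ is $(v,i)$-certified for some $v$ with $d(z,v)\le\kappa s_i(z)$.
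3. Partition $\mathbf R/\mathbf Z$ into 16 arcs of length $1/16$. Let $j(z)$ be the unique integer congruent to $\sigma$ with $|j(z)-I_\tau(z)|\le2$. For each arc and each $\nu\le b$, the *arc set* consists of all $z$ for which $0\le j(z)<m$ and $w_{\tau,j(z),\nu}(z)$ lies in the arc.

Empty sets are discarded. The length of the list is at most

$$2m+5T(2+16b)=O(\beta^{-1}\log N).\tag{8}$$

### 5.2 Splitting a Pair

The arc sets handle a pair whose schedules agree. If the schedules disagree, the other two kinds of sets detect the disagreement.

**Lemma 10** *Let $i$ be the critical stage of $x,y$. There are a stage $j\le i$, an object $u\in\{x,y\}$ and a $j$-guide $v$ of $u$ such that at least $n_j(v)/20$ sets of the list split $x$ and $y$ at level $\kappa s_j(u)/200$.*

**Proof** Assume without loss of generality that $t=T_i(y)\le T_i(x)$. Through round $t$, both objects are at stages at most $i$. Note that $t\le T$.

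*Case 1: their stages differ by at least 3 in some round $\tau\le t$.* Take the first such round. In it, one object $u$ enters some stage $j+1\le i$, while the other object $\bar u$ is at stage $j-2$.

Consider any round in which $u$ is at stage $j$. The stage of $\bar u$ is then at most $j-2$ by monotonicity, and at least $j-2$ by the choice of $\tau$. By Lemma 9, all objects in $B(\bar u,\kappa s_{j-2}(\bar u)/2)$ have stages between $j-3$ and $j-1$. So the stage set with residue $j$ misses this ball and contains $u$. The radius of the ball is at least $\kappa s_j(u)/200$, by Lemma 5(b). By (7) there are at least $n_j(v)$ such rounds, where $v$ is a $j$-guide of $u$.

In the two remaining cases, the stages of $x$ and $y$ differ by at most 2 through round $t$. We prove the lemma with $j=i$, $u=y$ and an $i$-guide $v=y'$ of $y$. There are $n_i(y')$ rounds $\tau\le t$ that are $(y',i)$-certified. In each of them $y$ is at stage $i$, by (6), and so belongs to the certificate set with residue $i$.

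*Case 2: all these certificate sets miss $B(x,\kappa s_i(x)/2)$.* Then all of them split $x$ and $y$ at the required level, by Lemma 5(b).

*Case 3: the certificate set of one such round $\tau$ contains some $z\in B(x,\kappa s_i(x)/2)$.* The stage of $x$ lies in $[i-2,i]$, so by Lemma 9 that of $z$ lies in $[i-3,i+1]$. It is congruent to $i$ modulo 5 and hence equals $i$. Thus $\tau$ is $(x',i)$-certified for some $x'$ with $d(z,x')\le\kappa s_i(z)$. This implies $d(x,x')\le2\kappa s_i(x)$.

Let $J$ be the window ending at $\tau$ of length $\max\{n_i(x'),n_i(y')\}$. It is good for both $(x',i)$ and $(y',i)$. Let $(f,f')$ be one of $(x,x')$ and $(y,y')$ with $n_i(f')=|J|$, and let $\bar f$ be the other object of the pair $x,y$. Certification and (6) give

$$\tau-|J|\ge t_{i-1}(f')\ge T_{i-1}(f).$$

So throughout $J$ the object $f$ is at stage $i$, and the stage of $\bar f$ lies in $[i-2,i]$.

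By Lemma 7, at least $|J|/20\ge n_i(y')/20$ samples $w=w_{\tau',i,\nu}$ with $\tau'\in J$ satisfy $\|w(x)-w(y)\|\ge3/16$. For each of them, take the arc set with round $\tau'$, residue $i$, index $\nu$, and the arc containing $w(\bar f)$. This set contains $\bar f$, because $j(\bar f)=i$.

Every $z'\in B(f,\kappa s_i(f)/2)$ has $j(z')=i$, by Lemma 9. By Lemma 4(a), it also satisfies

$$\|w(z')-w(\bar f)\|\ge3/16-1/64>1/16.$$

Hence the arc set misses this ball, whose radius is at least $\kappa s_i(y)/200$. ■

These lemmas establish our main result.

**Theorem 1** *Suppose that $S$ has $N\ge2$ objects and $(\omega,\beta)$-zero sets with constant $a$. Then there is a list of at most $C\beta^{-1}\log N$ reference sets with the following property. For all distinct $x,y\in S$, there is an integer $\ell\ge1$ such that at least $\ell$ sets of the list split $x$ and $y$ at level*

$$\frac{c\,d(x,y)}{\omega(\ell)}.$$

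*The constants $C,c>0$ depend only on $a$.*

**Proof** The length is bounded in (8). In the first alternative of Lemma 5, take $\ell=1$. Otherwise apply Lemma 10, and take $\ell=\lceil D_j(v)\rceil\le n_j(v)/20$. By Lemma 5(c), the level $\kappa s_j(u)/200$ is at least $\kappa c_1d(x,y)/(200\,\omega(\ell))$. ■

## 6 Similarity Queries

We extend Theorem 1 to query objects and to approximately computed coordinates (Section 6.1). We then derive the bounds announced in the introduction (Section 6.2) and discuss their limits (Section 6.3).

### 6.1 Query Objects

As is customary for terminal embeddings [8], we handle objects outside $S$ by also recording their distance to $S$.

We can also allow inexact coordinates. SparseMap saves distance computations by replacing $d(o,A)$ with an upper bound $\hat d(o,A)$, which can cause false dismissals [14]. Suppose, however, that the error is controlled, so that $d(o,A)\le\hat d(o,A)\le2d(o,A)$ for data and query objects alike. Then

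$$e_A(q,o)=\max\{0,\ \hat d(q,A)/2-\hat d(o,A),\ \hat d(o,A)/2-\hat d(q,A)\}$$

is at most $|d(q,A)-d(o,A)|$, and so is safe for pruning.

**Theorem 2** *Under the hypothesis of Theorem 1, let $k$ be the length of its list, and append $k$ copies of $S$. Then for every metric space $U\supseteq S$, all $q\in U$, $o\in S$ and $1\le p\le\infty$,*

$$\frac{d(q,o)}{C'E_p}\le d'(F(q),F(o))\le d(q,o),\qquad\text{where } E_p=\max_{1\le\ell\le k}\omega(\ell)\Big(\frac k\ell\Big)^{1/p}$$

*and $C'$ depends only on $a$. Both bounds remain true if each coordinate difference in (1) is replaced by $e_A(q,o)$.*

**Proof** The upper bounds follow from $e_A(q,o)\le|d(q,A)-d(o,A)|\le d(q,o)$. For the lower bounds, assume $q\ne o$. We claim that, for some $1\le\ell\le k$, there are $\ell$ sets $A$ for which the larger of $d(q,A)$ and $d(o,A)$ is at least $c\,d(q,o)/(200\,\omega(\ell))$ and at least eight times the smaller. We may assume $c\le1$.

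Let $x\in S$ be nearest to $q$, and put $\eta=d(q,x)$. If $\eta\ge d(q,o)/2$, one copy of $S$ proves the claim. Otherwise $d(x,o)>d(q,o)/2$, and Theorem 1 provides $\ell$ sets that split $x$ and $o$ at level $\lambda=c\,d(x,o)/\omega(\ell)$.

If $\eta\ge\lambda/100$, then $\ell$ copies of $S$ prove the claim. If not, consider one of the $\ell$ splitting sets, and let $M\ge\lambda$ be the larger of its distances to $x$ and $o$. After $x$ is replaced by $q$, the larger distance is at least $0.99M$ and the smaller is at most $0.11M$. This proves the claim.

For each set in the claim, $e_A(q,o)$ is at least a quarter of the larger distance. These $\ell$ coordinates alone make the normalized distance at least

$$\Big(\frac{\ell}{2k}\Big)^{1/p}\frac{c\,d(q,o)}{800\,\omega(\ell)}.\quad■$$

### 6.2 Distortion Bounds

**Corollary 1** *For a data set $S$ of $N\ge2$ objects, the following Lipschitz embeddings exist. All implied constants are absolute, and the distortion bounds hold for queries from any metric space containing $S$.*

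*(a) For every $S$: $O(\log N)$ reference sets, with distortion $O(\log N)$ for all $p$.*

*(b) If $S$ is $\alpha$-decomposable: $O(\log N)$ reference sets, with distortion $O(\alpha^{1-1/p}\log^{1/p}N)$ for all $p$.*

*(c) If $S$ has negative type: $O(\log N)$ reference sets, with distortion $O(\sqrt{\log N})$ for all $p\ge2$.*

*(d) If $S$ is $K_h$-minor-free or has doubling constant $h$, and $\alpha\ge1$: $O(h^{1/\alpha}\log N)$ reference sets, with distortion $O(\alpha)$ for $p=\infty$.*

**Proof** We evaluate $E_p$ in Theorem 2. For (a), (Z1) gives $E_p\le k$. For (b), (Z3) gives $E_p\le\alpha^{1-1/p}k^{1/p}$. For (c), (Z2) gives $E_p\le\sqrt k$ when $p\ge2$. In these three cases $k=O(\log N)$. For (d), use (Z3) with $C_0\alpha$ in place of $\alpha$. Then $\beta=h^{-1/\alpha}/16$ and $E_\infty\le C_0\alpha$. ■

### 6.3 Limitations

Suppose that all distances between distinct objects of $S$ equal 1. Every coordinate of a data object is then 0 or 1, so finite distortion requires at least $\log N$ reference sets. This metric is Euclidean, and it is also the metric on the leaves of a star. Hence the number of sets is optimal up to a constant factor in (a), (b) and (c), and in the minor-free case of (d) when $h\ge3$ and $\alpha\ge\log h$.

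Allowing other kinds of coordinates does not improve (a). Distortion $\Omega(\log N)$ is unavoidable for $1\le p\le2$ in any dimension [18]. Moreover, distortion $O(\log N)$ requires dimension $\Omega(\log N)$ in any normed space, in the worst case [2]. The distortion in (c) is optimal for $p=2$, as the Hamming cube shows [10].

The second obstacle mentioned in Section 1.1, the cost of mapping a query, cannot be removed for general metrics. In the example above, let $q$ be at distance 1 from every data object. A deterministic filter that never evaluates $d(q,o)$ cannot exclude that $q$ is arbitrarily close to $o$. It therefore needs all $N$ distances to report a positive lower bound for every object.

The cost is lower if $U$ has doubling constant $h$. A 2-approximate nearest neighbor in a preprocessed set can then be found with $h^{O(1)}\log N$ distance computations [13]. With $O(\log N)$ reference sets, the approximate filter of Theorem 2 thus needs $h^{O(1)}\log^2N$ distance computations per query.

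## 7 Concluding Remarks

We have shown that $\Theta(\log N)$ reference sets are necessary in the worst case, and always sufficient, for a contractive Lipschitz embedding with distortion $O(\log N)$. The same number gives the better distortion bounds of Corollary 1 for decomposable spaces and spaces of negative type. The saving comes from letting each object decide, after seeing the random samples, how many coordinates to devote to each stage. Where these decisions differ, the differences themselves provide useful reference sets.

The construction is not practical as it stands. It uses all pairwise distances, its constants are large, and one sample of the last stage involves $320^{m-1}=N^{O(1)}$ copies of the first. It remains open whether a simple rule, such as the greedy resampling of SparseMap, can meet the same bounds.

## References

[1] I. Abraham, Y. Bartal, and O. Neiman. Advances in metric embedding theory. *Advances in Mathematics*, 228(6):3026–3126, 2011.

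[2] D. J. Altschuler and K. Tikhomirov. Metric dimension reduction modulus for superlogarithmic distortion. arXiv:2507.02785, 2025.

[3] S. Arora, J. R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *Journal of the American Mathematical Society*, 21(1):1–21, 2008.

[4] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52(1–2):46–52, 1985.

[5] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *Proceedings of the European Symposium on Algorithms*, 2006.

[6] A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.

[7] J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: optimal padded decompositions for minor-free graphs. arXiv:2504.00278, 2025.

[8] M. Elkin, A. Filtser, and O. Neiman. Terminal embeddings. *Theoretical Computer Science*, 697:1–36, 2017.

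[9] M. Elkin and I. Shabat. Near-optimal almost-Ramsey spanning tree covers, via layered clusterings. arXiv:2612.01837, 2026.

[10] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8:103–105, 1969.

[11] A. Filtser. On strong diameter padded decompositions. In *Proceedings of APPROX/RANDOM*, 2019.

[12] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060, 2024.

[13] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5):1148–1184, 2006.

[14] G. R. Hjaltason and H. Samet. Contractive embedding methods for similarity searching in metric spaces. Technical Report CS-TR-4102, University of Maryland, January 2000.

[15] G. Hristescu and M. Farach-Colton. Cluster-preserving embedding of proteins. Technical report, Rutgers University, 1999.

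[16] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis*, 15(4):839–858, 2005. Numbering as in arXiv:cs/0412008.

[17] M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[18] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15:215–245, 1995.

[19] L. J. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6):1745–1756, 1996.
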